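\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\cP}{\mathcal{P}}

\title{High-Degree Multipoint Evaluation and Modular Composition\\ in Almost Linear Time over Every Commutative Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard algebraic way to evaluate a multivariate polynomial at many points is a reduction to rectangular matrix multiplication. For a polynomial with $S$ coefficients, this reduction spends at least $\sqrt S$ operations on each point, however quickly matrices can be multiplied. Almost linear algorithms are known over finite fields, but they use integer lifting or small characteristic and do not extend to arbitrary fields.

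In this paper, we give an algebraic algorithm which removes the square root. A polynomial with degree less than $d_i$ in the $i$th of its $m$ variables, and so with $S=d_1\cdots d_m$ coefficients, can be evaluated at any $N$ points using $(S+N)\cdot 2^{O(\sqrt{m\log S})}$ operations. The overhead is $S^{o(1)}$ whenever $m=o(\log S)$, and in particular for any fixed number of variables. The algorithm is deterministic, uses only additions, subtractions and multiplications, and works over every commutative ring.

As an application, we compute the modular composition $f(g)\bmod h$ of polynomials of degree at most $n$, with $h$ monic, using $n\cdot 2^{O(\sqrt{\log n})}$ operations over every commutative ring. For polynomials of bounded individual degree, where our main bound gives no saving, we obtain $O(S^{1/2-\varepsilon})$ operations per point over every field, provided that $N$ is at least a sufficiently large power of $S$.

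The main algorithm deforms the points into a grid using a formal parameter. It evaluates with the help of a table of relations among the points, and it builds this table by calling itself at one order less precision.
\end{abstract}

\section{Introduction}

In the early 1970s, Fiduccia~\cite{Fid72} and Borodin and Moenck~\cite{BM74} showed that a univariate polynomial of degree $n$ can be evaluated at $n$ points using $n\polylog n$ arithmetic operations. The corresponding problem in several variables has been much more resistant. It is easy when the points form a grid, since the evaluation map is then a Kronecker product of small matrices. For arbitrary points over an arbitrary field, to our knowledge no almost linear algorithm was known, even in two variables.

The general-purpose approach is the baby-step giant-step method~\cite{PS73,BK78,NZ04}. Split the variables into two halves, and arrange the $S$ coefficients of $f$ in a $\sqrt S\times\sqrt S$ matrix $M$. Then $f(a)=y^{\top}Mz$, where $y$ and $z$ list the values at $a$ of the monomials in each half. Evaluating at $N$ points thus amounts to applying one fixed matrix to $N$ vectors.

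When $N$ is large, this is a very rectangular matrix product, and such products cost little more than reading their input~\cite{LR83,HP98}. Alman and Yu~\cite{AY24} sharpened this phenomenon and used it to make the encoding and decoding steps of bilinear algorithms nearly free. Their work was our starting point: if batching makes every fixed linear map cheap, does it also make every fixed polynomial cheap? Faster matrix multiplication alone cannot settle this. The vectors $y$ and $z$ have length $\sqrt S$, and the method writes them down for every point.

The same obstacle appears in \emph{modular composition}, the problem of computing $f(g)\bmod h$ for univariate polynomials of degree at most $n$. The algorithm of Brent and Kung~\cite{BK78} uses about $n^{(\omega+1)/2}$ operations, where $\omega$ is the exponent of matrix multiplication. Speeding it up was one of the applications of the rectangular algorithms of Huang and Pan~\cite{HP98}. Neiger, Salvy, Schost and Villard gave a randomized $O(n^{1.43})$ algorithm~\cite{NSSV24}, and later reached the exponent $(\omega+3)/4$ for generic inputs~\cite{NSSV26}. These approaches would stay at exponent $5/4$ or more even if $\omega$ were $2$. The special case $h=x^n$ was solved in quasi-linear time by Kinoshita and Li~\cite{KL24}.

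Almost linear bounds have been achieved in two restricted settings.

The first restricts the coefficients. Umans~\cite{Uma08} treated finite fields of small characteristic, and Kedlaya and Umans~\cite{KU11} treated all finite fields by lifting to the integers and reducing modulo small primes. These algorithms were extended to many variables~\cite{BGKM23,BGGKU22}, and to the bit complexity of evaluation over the rational, real and complex numbers~\cite{GHHKS23}. None of them gives a small arithmetic circuit over a field such as $\mathbb{Q}$. Kedlaya and Umans asked for an algebraic algorithm which works in every characteristic.

The second fixes the points in advance. Neiger, Rosenkilde and Solomatov~\cite{NRS20} and van der Hoeven and Lecerf~\cite{HL21,HL23} showed that, for a fixed number of variables, evaluation is fast once suitable polynomials vanishing on the points have been precomputed. In these works, finding those polynomials costs far more than using them.

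In this paper, we show that a version of this precomputation can itself be done in almost linear time. This removes both restrictions and answers the question of Kedlaya and Umans.

\section{Our Results}

Unless stated otherwise, an algorithm is an explicit arithmetic circuit with gates $+,-,\times$ and constants $0,1$. It depends only on the size parameters, and the same circuit is correct over every commutative ring $R$. In particular, it makes no assumption on its inputs. Logarithms are to base $2$.

\subsection{Multipoint Evaluation}

\begin{theorem}\label{thm:main}
Let $d_1,\ldots,d_m\ge2$ and $S=d_1\cdots d_m$. Given $f\in R[X_1,\ldots,X_m]$ with degree less than $d_i$ in $X_i$, and given points $a_1,\ldots,a_N\in R^m$, one can compute $f(a_1),\ldots,f(a_N)$ using
\[
(S+N)\cdot 2^{O(\sqrt{m\log S})}
\]
operations in $R$. The implied constant is absolute.
\end{theorem}

When all the degree bounds equal $d$, the overhead is $S^{O(1/\sqrt{\log d})}$. It is therefore $S^{o(1)}$ as $d$ grows, however many variables there are. The finite field algorithm of~\cite{BGGKU22} likewise needs $d$ to be large. The proof of Theorem~\ref{thm:main} uses neither fast matrix multiplication nor the fast Fourier transform. We have not optimized the constants, and make no claim of practicality.

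\subsection{Modular Composition}

\begin{theorem}\label{thm:modcomp}
Let $f$ be as in Theorem~\ref{thm:main}, let $h\in R[x]$ be monic of degree $n\ge1$, and let $g_1,\ldots,g_m\in R[x]$ have degree less than $n$. Then $f(g_1,\ldots,g_m)\bmod h$ can be computed using
\[
(S+n)\cdot 2^{O(\sqrt{m\log S}+\sqrt{\log n})}
\]
operations in $R$. In particular, for $n\ge 2$ and univariate $f$ of degree at most $n$, computing $f(g)\bmod h$ takes $n\cdot2^{O(\sqrt{\log n})}$ operations.
\end{theorem}

Standard reductions then give the following.

\begin{corollary}\label{cor:transposed}
\leavevmode
\begin{enumerate}
\item Given points $a_j\in R^m$ and weights $w_j\in R$ for $1\le j\le N$, the $S$ moments $\sum_j w_j a_{j1}^{e_1}\cdots a_{jm}^{e_m}$ with $0\le e_i<d_i$ can be computed within the bound of Theorem~\ref{thm:main}.
\item Let $h$ be monic of degree $n\ge2$. Given $g\in R[x]/(h)$ and a linear form $\varphi$ on $R[x]/(h)$, the values $\varphi(1),\varphi(g),\ldots,\varphi(g^n)$ can be computed using $n\cdot2^{O(\sqrt{\log n})}$ operations.
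\item If $R$ is a field of characteristic zero or greater than $n$, then the characteristic polynomial of multiplication by $g$ on $R[x]/(h)$ can be computed using $n\cdot2^{O(\sqrt{\log n})}$ field operations.
\end{enumerate}
\end{corollary}

\subsection{Bounded Degree}

Theorem~\ref{thm:main} gives nothing for multilinear polynomials, where $m=\log S$, and we do not obtain an almost linear algorithm in that case. Combining our deformation with very rectangular matrix multiplication still beats the square root when there are enough points.

\begin{theorem}\label{thm:bounded}
There are constants $\varepsilon,C>0$ such that the following holds for every fixed $d\ge2$ and every fixed field $\mathbb{F}$. A polynomial in $m$ variables with individual degrees less than $d$ can be evaluated at any $N\ge S^C$ points, where $S=d^m$, using $O(N\cdot S^{1/2-\varepsilon})$ operations with constants from $\mathbb{F}$.
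\end{theorem}

\section{Technique Overview}

Suppose that $f$ has $k$ variables and individual degrees less than $\Delta$, and that there are $\Delta^k$ points. We aim for an overhead of $2^{O(k)}\Delta^{O(1)}$. This is enough because writing exponents in a smaller base trades degree for variables, as in~\cite{Uma08,KU11}. When $k\approx\log\Delta$, the overhead is $2^{O(\sqrt{\log S})}$.

\subsection{Deforming the Points into a Grid}

Match the input points $a_r$ arbitrarily with the points $u_r$ of a fixed grid of side $\Delta$, and consider the moving points
\[
p_r=u_r+t\,(a_r-u_r).
\]
The polynomial $f(p_r)$ has degree less than $k\Delta$ in $t$. It thus suffices to compute it modulo $t^{k\Delta}$ and then set $t=1$. Truncating at the degree of the answer is Strassen's method for removing divisions~\cite{Str73}; see also Kaltofen~\cite{Kal92}. What matters here is that, with many variables, the precision $k\Delta$ is tiny compared to the input size $\Delta^k$. We can afford any polynomial in it.

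\subsection{First Attempt using Taylor Expansion}

One could expand $f$ around the grid. Each partial derivative of $f$ can be evaluated quickly on the grid, but there are $\Delta^k$ derivatives, so this takes quadratic time. We need to reach high order in $t$ without treating the derivatives one at a time.

\subsection{Halving the Degree with a Table}

Consider a subcube $Q$ of the grid with side $\sigma$, and let $G_i(X_i)$ be the monic polynomial of degree $\sigma$ which vanishes on its $i$th side. A polynomial with individual degrees less than $4\sigma$ can be written as
\[
\sum_{s\in\{0,1,2,3\}^k} f_s\cdot G_1^{s_1}\cdots G_k^{s_k},
\]
where each $f_s$ has individual degrees less than $\sigma$. Suppose that a table lists, for each $s$, a polynomial $E_s$ with individual degrees less than $\sigma$ which agrees with $G_1^{s_1}\cdots G_k^{s_k}$ on the moving points of $Q$. Substituting the $E_s$ lowers the degrees below $2\sigma$ and preserves the values. We can then recurse on the subcubes of side $\sigma/2$. This step is a variant of the algorithms with precomputation in~\cite{NRS20,HL21,HL23}.

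\subsection{Building the Table}

Finding $E_s$ is an interpolation problem on the very points where we want to evaluate, so the approach appears circular. The main new observation is that the parameter $t$ breaks the circle.

For $s\ne0$, the product $G_1^{s_1}\cdots G_k^{s_k}$ vanishes on the grid points of $Q$, so $E_s$ is divisible by $t$. To evaluate $E_s$ modulo $t^{j+1}$, we only need to evaluate $E_s/t$ modulo $t^j$, and for this the table modulo $t^j$ suffices. The target values are easy to compute at any precision, since they are products of few linear factors. Comparing the two reveals the error at order $t^j$, which one interpolation on the fixed grid corrects. Each order of the table therefore supplies the next, and we need only $k\Delta$ orders.

\section{Preliminaries}

\subsection{Nodes}

We call elements $u_0,\ldots,u_{q-1}$ of a commutative ring \emph{nodes} if their pairwise differences are invertible and the inverses are available. Every ring has a small extension with nodes, given by the classical cyclotomic units.

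\begin{lemma}\label{lem:nodes}
For every $q\ge2$, every commutative ring $R$ has an extension $A$ with $q$ nodes. Each operation in $A$ takes $O(q^2)$ operations in $R$. The nodes and the inverses of their differences can be computed using $q^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Pick a prime $\ell$ with $q\le\ell\le2q$, and let $A=R[\zeta]/(1+\zeta+\cdots+\zeta^{\ell-1})$. This is a free $R$-module with basis $1,\zeta,\ldots,\zeta^{\ell-2}$, and $\zeta^\ell=1$. Put $u_i=\sum_{e<i}\zeta^e$ for $i\ge0$, so that $u_{i+\ell}=u_i$. For $0\le i<j<\ell$ we have $u_j-u_i=\zeta^iu_b$, where $b=j-i$. If $0<c<\ell$ and $bc\equiv1\pmod\ell$, then
\[
u_b\cdot\bigl(1+\zeta^b+\cdots+\zeta^{b(c-1)}\bigr)=u_{bc}=u_1=1.
\]
This gives the inverses explicitly.
\end{proof}

\subsection{Polynomials on Grids}

With the number $k$ of variables understood, let $\cP_\sigma(B)$ denote the polynomials in $B[X_1,\ldots,X_k]$ with degree less than $\sigma$ in each variable.

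A Kronecker product of $k$ matrices of size $\sigma\times\sigma$ can be applied to a vector using $O(k\sigma^{k+1})$ operations, by applying one factor at a time. This is Yates' algorithm~\cite{Yat37}; see also~\cite[Lemma 5.3]{AY24}. It provides all the subroutines needed for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:grid}
Let $B$ be a commutative ring with $q$ nodes.
\begin{enumerate}
\item Evaluation on a product of $k$ sets of $\sigma$ nodes is a bijection from $\cP_\sigma(B)$ to $B^{\sigma^k}$. It and its inverse can be applied using $(k\sigma)^{O(1)}\sigma^k$ operations.
\item If $2\sigma\le q$, two elements of $\cP_\sigma(B)$ can be multiplied using $(k\sigma+1)^{O(1)}(2\sigma)^k$ operations.
\item Let $G_i\in B[X_i]$ be monic of degree $\sigma$ for $1\le i\le k$. Every $f\in\cP_{4\sigma}(B)$ can be written as $\sum_{s\in\{0,1,2,3\}^k}f_s\,G_1^{s_1}\cdots G_k^{s_k}$ with $f_s\in\cP_\sigma(B)$. The $f_s$ can be found using $(k\sigma+1)^{O(1)}(4\sigma)^k$ operations.
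\end{enumerate}
\end{lemma}

\begin{proof}
The map in (1) is a Kronecker product of Vandermonde matrices, whose inverses are given by Lagrange's formula. For (2), evaluate on a grid of side $2\sigma$, multiply the values, and interpolate.

For (3), the polynomials $X_i^eG_i^{s}$ with $0\le e<\sigma$ and $0\le s\le3$ are monic of degrees $0,1,\ldots,4\sigma-1$. Their coefficient matrix is triangular with unit diagonal, so it can be inverted without divisions. The required change of basis is the Kronecker product of these $k$ inverses. In each part, the small matrices can be constructed in time polynomial in $\sigma$.
\end{proof}

\subsection{Tools for the Applications}

The following known results are used only in Section~\ref{sec:applications}.

\begin{lemma}[\cite{CK91}; see also {\cite[Chapters 8 and 9]{GG13}}]\label{lem:univariate}
Over any commutative ring, multiplication of univariate polynomials of degree at most $n$, and their division with remainder by a monic polynomial, take $O(n\polylog n)$ operations.
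\end{lemma}

\begin{lemma}[\cite{BS83}]\label{lem:gradient}
If a polynomial has a division-free circuit of size $T$, then all of its first partial derivatives can be computed together by a division-free circuit of size $O(T)$.
\end{lemma}

\begin{lemma}[\cite{LR83}]\label{lem:rectangular}
For every $\eta>0$ there is an integer $K(\eta)\ge2$ such that, over any field, an $n\times n$ matrix can be multiplied by an $n\times n'$ matrix with $n'\ge n^{K(\eta)}$ by a division-free circuit of size $O(n^{1+\eta}n')$.
\end{lemma}

The last statement also follows from the recent bound $\omega(1,1,K)\le K+1+1/(4K)$, valid over every field for $K\ge1/2$~\cite{Uzn26,ABZ26}.

\section{Evaluation and Interpolation Near a Grid}\label{sec:near}

Throughout this section, $\Delta\ge2$ is a power of two, $k$ and $J$ are positive integers, and $A$ is a commutative ring with nodes $u_0,\ldots,u_{2\Delta-1}$. Write
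\[
A_j=A[t]/(t^j),\qquad \Omega=\{0,\ldots,\Delta-1\}^k,\qquad u_r=(u_{r_1},\ldots,u_{r_k})\quad\text{for }r\in\Omega.
\]
The notation $O^*(\cdot)$ hides factors of the form $2^{O(k)}(\Delta J)^{O(1)}$ with absolute constants. For $j\le J$, an operation in $A_j$ takes $O(J^2)=O^*(1)$ operations in $A$.

\begin{theorem}\label{thm:near}
Let $p_r\in(A_J)^k$, for $r\in\Omega$, be any points with $p_r\equiv u_r\pmod t$. Then $f\mapsto(f(p_r))_{r\in\Omega}$ is a bijection from $\cP_\Delta(A_J)$ to $(A_J)^\Omega$. With the points as part of the input, this map and its inverse can be applied using $O^*(\Delta^k)$ operations in $A$.
\end{theorem}

Fix such points for the rest of the section. When we work in $A_j$, they are reduced modulo $t^j$.

\subsection{Tables}

For a power of two $\sigma\le\Delta$, a \emph{cube of side $\sigma$} is a subset $Q=I_1\times\cdots\times I_k$ of $\Omega$ in which each $I_i$ has the form $\{c\sigma,\ldots,(c+1)\sigma-1\}$. The cubes of any one side partition $\Omega$. A cube of side $\sigma>1$ is partitioned by $2^k$ cubes of side $\sigma/2$, its \emph{children}. For $s\in\{0,1,2,3\}^k$, define
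\begin{equation}\label{eq:G}
G_Q^s=\prod_{i=1}^k\ \prod_{l\in I_i}(X_i-u_l)^{s_i}.
\end{equation}

\begin{definition}[Table]
Let $1\le j\le J$. A \emph{table of precision $j$} consists of a polynomial $E_{Q,s}\in\cP_\sigma(A_j)$ for every cube $Q$, where $\sigma$ is the side of $Q$, and every $s\in\{0,1,2,3\}^k$. We require that $E_{Q,0}=1$, that $t$ divides $E_{Q,s}$ for $s\ne0$, and that
\begin{equation}\label{eq:table}
E_{Q,s}(p_r)\equiv G_Q^s(p_r)\pmod{t^j}\qquad\text{for all }r\in Q.
\end{equation}
\end{definition}

If $s\ne0$ and $r\in Q$, then $G_Q^s(p_r)\equiv G_Q^s(u_r)=0\pmod t$. Hence setting $E_{Q,s}=0$ for all $s\neq0$ gives a table of precision $1$.

\subsection{Evaluating with a Table}

\begin{lemma}\label{lem:evaluate}
Given a table of precision $j$, a cube $Q$ of side $\sigma$, and $f\in\cP_{4\sigma}(A_j)$, one can compute $f(p_r)\in A_j$ for all $r\in Q$ using $O^*(\sigma^k)$ operations.
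\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:grid}(3) to write $f=\sum_sf_sG_Q^s$ with $f_s\in\cP_\sigma(A_j)$. Then use Lemma~\ref{lem:grid}(2) to compute
\[
\tilde f=\sum_sf_sE_{Q,s}.
\]
By \eqref{eq:table}, $\tilde f(p_r)=f(p_r)$ in $A_j$ for every $r\in Q$. The individual degrees of $\tilde f$ are at most $2\sigma-2$. If $\sigma=1$, then $\tilde f$ is a constant, and we return it. Otherwise $\tilde f\in\cP_{4(\sigma/2)}(A_j)$, and we recursively evaluate $\tilde f$ on each child of $Q$.

The procedure makes one call for every cube contained in $Q$. Apart from its recursive calls, a call on a cube of side $\tau$ performs one expansion and $4^k$ multiplications, which take $O^*(\tau^k)$ operations. There are $(\sigma/\tau)^k$ cubes of side $\tau$ in $Q$, so each value of $\tau$ contributes $O^*(\sigma^k)$. There are at most $1+\log\Delta$ values of $\tau$.
\end{proof}

\subsection{Raising the Precision}

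\begin{lemma}\label{lem:lift}
Given a table of precision $j$ with $1\le j<J$, one can compute a table of precision $j+1$ using $O^*(\Delta^k)$ operations.
\end{lemma}

\begin{proof}
Fix a cube $Q$ of side $\sigma$ and an index $s\ne0$. Let $E\in\cP_\sigma(A[t])$ be the representative of $E_{Q,s}$ with degree less than $j$ in $t$. Since $t$ divides $E$, we can write $E=tF$. We compute the new entry in four steps, reading only the old table.
\begin{enumerate}
\item Apply Lemma~\ref{lem:evaluate} to $F\bmod t^j$, obtaining $F(p_r)\bmod t^j$ for all $r\in Q$. Multiplying by $t$ gives $E(p_r)\bmod t^{j+1}$.
\item For each $r\in Q$, compute $G_Q^s(p_r)\bmod t^{j+1}$ directly from \eqref{eq:G}. This is a product of at most $3k\sigma$ factors.
\item By \eqref{eq:table}, there are $c_r\in A$ with $G_Q^s(p_r)-E(p_r)\equiv c_rt^j\pmod{t^{j+1}}$. Read them off from the difference.
\item Use Lemma~\ref{lem:grid}(1) to find $C\in\cP_\sigma(A)$ with $C(u_r)=c_r$ for all $r\in Q$. The new entry is $E+t^jC$.
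\end{enumerate}
The new entry is divisible by $t$, because $j\ge1$. Since $p_r\equiv u_r\pmod t$, for every $r\in Q$ we have
\[
E(p_r)+t^jC(p_r)\equiv E(p_r)+t^jc_r\equiv G_Q^s(p_r)\pmod{t^{j+1}},
\]
as required.

The four steps take $O^*(\sigma^k)$ operations. For each of the $1+\log\Delta$ sides $\sigma$, there are fewer than $4^k(\Delta/\sigma)^k$ entries to update. The total is $O^*(\Delta^k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:near}}

\begin{proof}
Start from the table of precision $1$ and apply Lemma~\ref{lem:lift} $J-1$ times. Each application uses the stored result of the previous one, so the costs add up to $O^*(\Delta^k)$. Lemma~\ref{lem:evaluate} with $Q=\Omega$ now evaluates any element of $\cP_\Delta(A_J)$ within the same bound.

To interpolate values $y_r\in A_J$, start with $f=0$ and do the following for $j=0,\ldots,J-1$. Assume that $f(p_r)\equiv y_r\pmod{t^j}$ for all $r$. Evaluate $f$, and let $c_r$ be the coefficient of $t^j$ in $y_r-f(p_r)$. Find $C\in\cP_\Delta(A)$ with $C(u_r)=c_r$, and replace $f$ by $f+t^jC$. The congruences now hold modulo $t^{j+1}$. After $J$ rounds we have an interpolant, at a total cost of $O^*(\Delta^k)$.

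It remains to check injectivity. A nonzero $f$ has the form $t^jC+t^{j+1}(\cdots)$ with $j<J$ and $0\ne C\in\cP_\Delta(A)$. If $f$ vanished at every $p_r$, then $C$ would vanish at every $u_r$, contradicting Lemma~\ref{lem:grid}(1).
\end{proof}

\section{Evaluation at Arbitrary Points}

\subsection{Removing the Formal Parameter}

\begin{proposition}\label{prop:balanced}
Let $\Delta\ge2$ be a power of two. A $k$-variate polynomial $F\in\cP_\Delta(R)$ can be evaluated at any $N$ points of $R^k$ using $(\Delta^k+N)\cdot2^{O(k)}\Delta^{O(1)}$ operations in $R$.
\end{proposition}

\begin{proof}
Split the points into $\lceil N/\Delta^k\rceil$ batches of size $\Delta^k$, padding the last batch with zeros. Index one batch as $(a_r)_{r\in\Omega}$. Let $A$ be the extension of $R$ with $2\Delta$ nodes from Lemma~\ref{lem:nodes}, and set
\[
J=k\Delta,\qquad p_r=u_r+t(a_r-u_r)\in A[t]^k.
\]
Theorem~\ref{thm:near} computes $F(p_r)\bmod t^J$ for all $r$. The total degree of $F$ is less than $J$, so $F(p_r)\in A[t]$ has degree less than $J$, and we have computed all of its coefficients. Their sum is its value at $t=1$, which is $F(a_r)$.

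Each batch takes $\Delta^k\cdot2^{O(k)}(\Delta J)^{O(1)}$ operations in $A$, and each of those takes $O(\Delta^2)$ operations in $R$. The claimed bound follows.
\end{proof}

\subsection{Trading Degree for Variables}

We use the inverse Kronecker substitution of~\cite{Uma08,KU11}.

\begin{lemma}\label{lem:digits}
Let $f$ be as in Theorem~\ref{thm:main}, and let $\lambda=\sqrt{m\log S}$. There are a power of two $\Delta\ge2$ and positive integers $k_1,\ldots,k_m$, with sum $k$, such that
\[
k\le2\lambda,\qquad \Delta\le2^{2\lambda},\qquad \Delta^k\le2^{2\lambda}S.
\]
Moreover, rearranging the coefficients of $f$ and padding with zeros gives a $k$-variate $F\in\cP_\Delta(R)$ with
\begin{equation}\label{eq:digits}
f(X_1,\ldots,X_m)=F\Bigl(\bigl(X_i^{\Delta^l}\bigr)_{1\le i\le m,\ 0\le l<k_i}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since every $d_i\ge2$, we have $m\le\log S$ and hence $m\le\lambda$. Let $L=\lceil\lambda/m\rceil$, so that $mL\le2\lambda$. Set $\Delta=2^L$ and $k_i=\lceil(\log d_i)/L\rceil$. Then
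\[
k\le\frac{\log S}{L}+m\le2\lambda
\qquad\text{and}\qquad
kL\le\log S+mL\le\log S+2\lambda.
\]
As $\Delta^{k_i}\ge d_i$, every exponent of $X_i$ has at most $k_i$ digits in base $\Delta$. Using these digits as the exponents of $k_i$ new variables defines $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Lemma~\ref{lem:digits}. For each input point, the $k$ powers in \eqref{eq:digits} can be computed with at most $k\log\Delta$ squarings. Evaluate $F$ at the resulting $N$ points using Proposition~\ref{prop:balanced}. The total number of operations is
\[
(\Delta^k+N)\cdot2^{O(k)}\Delta^{O(1)}\le(S+N)\cdot2^{O(\lambda)}.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Modular Composition}

The reduction of~\cite{Uma08,KU11} from modular composition to multipoint evaluation lowers the total degree of $f$, evaluates the composed polynomial at more than $n$ nodes, and interpolates. A general ring may not have that many nodes, and adjoining them by Lemma~\ref{lem:nodes} would be too expensive. We follow the same reduction, but take the interpolation points from a second deformation of a grid.

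\begin{proof}[Proof of Theorem~\ref{thm:modcomp}]
Let $\lambda,\Delta,k,F$ be as in Lemma~\ref{lem:digits}, and put $D=k\Delta=2^{O(\lambda)}$. By repeated squaring and Lemma~\ref{lem:univariate}, compute the $k$ polynomials $g_i^{\Delta^l}\bmod h$, and call them $\gamma_1,\ldots,\gamma_k$. By \eqref{eq:digits}, the answer is the remainder modulo $h$ of
\[
P=F(\gamma_1,\ldots,\gamma_k)\in R[x],
\]
which has degree less than $Dn$. The squarings and the final division fit within the claimed bound, so it remains to compute $P$.

\emph{The deformation.} Let $\kappa=\lceil\sqrt{\log(Dn)}\,\rceil$, $\Theta=2^\kappa$ and $W=\Theta^\kappa$, so that $Dn\le W\le2^{2\kappa}Dn$. Writing exponents in base $\Theta$ gives polynomials $\Gamma_j\in\cP_\Theta(R)$ in new variables $Z_1,\ldots,Z_\kappa$ with
\[
\gamma_j(x)=\Gamma_j\bigl(x,x^\Theta,\ldots,x^{\Theta^{\kappa-1}}\bigr).
\]
The polynomial $\Phi=F(\Gamma_1,\ldots,\Gamma_k)$ has total degree less than $J:=D\kappa\Theta$. We use $\Phi$ only in the analysis.

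Let $A$ be the extension of $R$ with $2\Theta$ nodes, and let $G(Z)=\prod_{l<\Theta}(Z-u_l)$. With the convention $Z_{\kappa+1}=0$, define
\[
\Lambda_i=(1-t)\,G(Z_i)+t\,\bigl(Z_i^\Theta-Z_{i+1}\bigr)\qquad(1\le i\le\kappa).
\]
Every monomial of $Z_i^\Theta-\Lambda_i$ has total degree at most $\Theta-1$ in the $Z$ variables, and degree at most $1$ in $t$. Replacing a factor $Z_i^\Theta$ of a monomial by $Z_i^\Theta-\Lambda_i$ therefore lowers the degree in the $Z$ variables, and does not raise the total degree in $t$ and the $Z$ variables together. Applying such replacements to $\Phi$ for as long as possible gives
\[
\Psi\in\cP_\Theta(A[t]),\qquad \Psi\equiv\Phi\pmod{\Lambda_1,\ldots,\Lambda_\kappa},\qquad \deg_t\Psi<J.
\]

Now substitute $t=1$ and $Z_i=x^{\Theta^{i-1}}$. This sends $\Lambda_1,\ldots,\Lambda_{\kappa-1}$ to $0$, sends $\Lambda_\kappa$ to $x^W$, and sends $\Phi$ to $P$. The image of $\Psi$ is thus congruent to $P$ modulo $x^W$. Both have degree less than $W$, so they are equal. Since $\deg_t\Psi<J$, it suffices to compute $\Psi\bmod t^J$.

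\emph{The interpolation points.} For every $r\in\{0,\ldots,\Theta-1\}^\kappa$, the $\Lambda_i$ have a common zero $z_r\in(A_J)^\kappa$ with $z_r\equiv u_r\pmod t$. Indeed, $u_r$ is a common zero modulo $t$. If $z\equiv u_r\pmod t$ is a common zero modulo $t^j$ with $j\ge1$, then for $c\in A^\kappa$ we have
\[
\Lambda_i(z+t^jc)\equiv\Lambda_i(z)+t^j\,G'(u_{r_i})\,c_i\pmod{t^{j+1}}.
\]
Here $G'(u_{r_i})$ is a product of differences of nodes, so its inverse is available. We can therefore solve for $c$ and obtain a common zero modulo $t^{j+1}$. This computes each $z_r$ using $J^{O(1)}$ operations.

\emph{The algorithm.} At these points,
\[
\Psi(z_r)=\Phi(z_r)=F\bigl(\Gamma_1(z_r),\ldots,\Gamma_k(z_r)\bigr)\qquad\text{in }A_J.
\]
Compute all the $\Gamma_j(z_r)$ by Theorem~\ref{thm:near}, with $\kappa$ variables and side $\Theta$. Evaluate $F$ at the resulting $W$ points by Proposition~\ref{prop:balanced}, over the ring $A_J$. Finally, recover $\Psi\bmod t^J$ from its values by Theorem~\ref{thm:near}.

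We have $\Theta,J\le2^{O(\lambda+\kappa)}$, and each operation in $A_J$ takes $O(J^2\Theta^2)$ operations in $R$. The total cost is therefore $(\Delta^k+W)\cdot2^{O(\lambda+\kappa)}$. Since $\kappa=O(\lambda+\sqrt{\log n})$, this is $(S+n)\cdot2^{O(\lambda+\sqrt{\log n})}$.
\end{proof}

\subsection{Moments, Power Projection and Characteristic Polynomials}

\begin{proof}[Proof of Corollary~\ref{cor:transposed}]
Our circuits are correct when the inputs are indeterminates over $\mathbb{Z}$, so we may differentiate them.

For (1), Theorem~\ref{thm:main} gives a circuit for $\sum_jw_jf(a_j)$. Its partial derivatives with respect to the coefficients of $f$ are the required moments, and Lemma~\ref{lem:gradient} computes them.

For (2), apply the same argument to $\varphi(f(g)\bmod h)$ with $\deg f\le n$, using Theorem~\ref{thm:modcomp}.

For (3), recall that in characteristic zero or greater than $n$, one can convert in either direction between a monic polynomial of degree $n$ and the first $n$ power sums of its roots using $O(n\polylog n)$ operations~\cite{BFSS06}. The power sums of the roots of $h$ are the values of the trace form of $R[x]/(h)$ on the monomial basis. Taking $\varphi$ to be the trace in (2) gives the first $n$ power sums of the roots of the characteristic polynomial of $g$. Converting back gives that polynomial.
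\end{proof}

\subsection{Bounded Degree via Rectangular Matrix Multiplication}

When the degree is bounded, we cannot afford an overhead exponential in the number of variables. We instead deform only a small fraction of the variables, and interpolate by dense linear algebra. Following Alman and Yu~\cite[Section 6.1]{AY24}, we collect all applications of the same matrix into one very rectangular product.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $K=K(1/100)$ be as in Lemma~\ref{lem:rectangular}. We may assume that $m\ge8K$. Set $k=\lfloor m/(8K)\rfloor$, so that $8Kk\le m\le16Kk$. Split the variables into a group $X$ of size $k$ and two groups $Y,Z$ of nearly equal size, and write
\[
f=\sum_{\alpha,\beta}f_{\alpha\beta}(X)\,Y^\alpha Z^\beta.
\]
Each of $\alpha$ and $\beta$ takes at most $M=d^{\lceil(m-k)/2\rceil}$ values. Put $H=(4d)^k$ and $U=(5d)^k$. Since $5d\le d^{3.4}$, we have $M\ge U^K\ge U^2$.

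Let $A$ be the extension of $\mathbb{F}$ with $5d$ nodes, and let $J=kd$. We work over $A_J$ and suppress factors polynomial in $m$. Split the points into batches of size $H$. Index a batch as $(a_r,b_r,c_r)$ for $r\in\{0,\ldots,4d-1\}^k$, and let $p_r=u_r+t(a_r-u_r)$. For each batch, do the following.
\begin{enumerate}
\item For every $\alpha$, find $P_\alpha\in\cP_{4d}(A_J)$ with $P_\alpha(p_r)=b_r^\alpha$ for all $r$.
\item For every $\beta$, compute $T_\beta=\sum_\alpha f_{\alpha\beta}P_\alpha\in\cP_{5d}(A_J)$.
\item Evaluate every $T_\beta$ at every $p_r$, and form $\sum_\beta T_\beta(p_r)\,c_r^\beta$.
\end{enumerate}
The last sum equals $f(p_r,b_r,c_r)$ modulo $t^J$. This polynomial has degree less than $J$ in $t$, so setting $t=1$ gives the required value.

In Step 1, the $H\times H$ evaluation matrix $V$ is congruent modulo $t$ to the invertible grid matrix $V_0$. Thus
\[
V^{-1}=\sum_{i<J}\bigl(I-V_0^{-1}V\bigr)^iV_0^{-1},
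\]
which can be computed at cost $H^3\le UM$. Steps 1 and 3 then each apply one matrix of size at most $U\times U$ to at most $M$ vectors. By Lemma~\ref{lem:rectangular}, this costs $U^{1.01}M\le UM\,d^{0.04k}$. Computing the monomials $b_r^\alpha,c_r^\beta$ and the final sums costs $HM$.

For Step 2, evaluate the $P_\alpha$ on a grid of side $5d$, apply the matrix $(f_{\alpha\beta}(u))_{\beta,\alpha}$ at each grid point $u$, and interpolate. By Lemma~\ref{lem:grid}(1), the evaluations and interpolations cost $UM$. The $U$ matrices are the same for all batches. We compute them once, at cost $UM^2$, and apply each of them to all batches together. Let $\eta=1/(400K)$, so that $M^\eta\le d^{m\eta}\le d^{0.04k}$. If the constant $C$ is large enough, there are at least $M^{K(\eta)}$ batches. The one-time cost is then absorbed, and Lemma~\ref{lem:rectangular} bounds the cost per batch by $UM^{1+\eta}\le UM\,d^{0.04k}$.

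Finally, $U/H=(5/4)^k\le d^{0.33k}$. Hence the cost per point is
\[
m^{O(1)}\cdot M\,d^{0.37k}\le m^{O(1)}\cdot S^{1/2}\,d^{-0.13k}=O\bigl(S^{1/2-\varepsilon}\bigr)
\]
for $\varepsilon=1/(200K)$.
\end{proof}

\begin{thebibliography}{BGGKU22}

\bibitem[ABZ26]{ABZ26} A.~Amanov, M.~van den Berg and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[AY24]{AY24} J.~Alman and H.~Yu. Improving the leading constant of matrix multiplication. arXiv:2410.20538, 2024.

\bibitem[BFSS06]{BFSS06} A.~Bostan, P.~Flajolet, B.~Salvy and \'E.~Schost. Fast computation of special resultants. \emph{J. Symbolic Comput.}, 2006.

\bibitem[BGGKU22]{BGGKU22} V.~Bhargava, S.~Ghosh, Z.~Guo, M.~Kumar and C.~Umans. Fast multivariate multipoint evaluation over all finite fields. In \emph{FOCS}, 2022.

\bibitem[BGKM23]{BGKM23} V.~Bhargava, S.~Ghosh, M.~Kumar and C.~K.~Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. \emph{J. ACM}, 2023.

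\bibitem[BK78]{BK78} R.~P.~Brent and H.~T.~Kung. Fast algorithms for manipulating formal power series. \emph{J. ACM}, 1978.

\bibitem[BM74]{BM74} A.~Borodin and R.~Moenck. Fast modular transforms. \emph{J. Comput. System Sci.}, 1974.

\bibitem[BS83]{BS83} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.}, 1983.

\bibitem[CK91]{CK91} D.~G.~Cantor and E.~Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Informatica}, 1991.

\bibitem[Fid72]{Fid72} C.~M.~Fiduccia. Polynomial evaluation via the division algorithm: the fast Fourier transform revisited. In \emph{STOC}, 1972.

\bibitem[GG13]{GG13} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.

\bibitem[GHHKS23]{GHHKS23} S.~Ghosh, P.~Harsha, S.~Herdade, M.~Kumar and R.~Saptharishi. Fast numerical multivariate multipoint evaluation. In \emph{FOCS}, 2023.

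\bibitem[HL21]{HL21} J.~van der Hoeven and G.~Lecerf. Fast amortized multi-point evaluation. \emph{J. Complexity}, 2021.

\bibitem[HL23]{HL23} J.~van der Hoeven and G.~Lecerf. Amortized multi-point evaluation of multivariate polynomials. \emph{J. Complexity}, 2023.

\bibitem[HP98]{HP98} X.~Huang and V.~Y.~Pan. Fast rectangular matrix multiplication and applications. \emph{J. Complexity}, 1998.

\bibitem[Kal92]{Kal92} E.~Kaltofen. On computing determinants of matrices without divisions. In \emph{ISSAC}, 1992.

\bibitem[KL24]{KL24} Y.~Kinoshita and B.~Li. Power series composition in near-linear time. In \emph{FOCS}, 2024.

\bibitem[KU11]{KU11} K.~S.~Kedlaya and C.~Umans. Fast polynomial factorization and modular composition. \emph{SIAM J. Comput.}, 2011.

\bibitem[LR83]{LR83} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 1983.

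\bibitem[NRS20]{NRS20} V.~Neiger, J.~Rosenkilde and G.~Solomatov. Generic bivariate multi-point evaluation, interpolation and modular composition with precomputation. In \emph{ISSAC}, 2020.

\bibitem[NSSV24]{NSSV24} V.~Neiger, B.~Salvy, \'E.~Schost and G.~Villard. Faster modular composition. \emph{J. ACM}, 2024.

\bibitem[NSSV26]{NSSV26} V.~Neiger, B.~Salvy, \'E.~Schost and G.~Villard. Faster modular composition using two relation matrices. Preprint, 2026.

\bibitem[NZ04]{NZ04} M.~N\"usken and M.~Ziegler. Fast multipoint evaluation of bivariate polynomials. In \emph{ESA}, 2004.

\bibitem[PS73]{PS73} M.~S.~Paterson and L.~J.~Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.}, 1973.

\bibitem[Str73]{Str73} V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.}, 1973.

\bibitem[Uma08]{Uma08} C.~Umans. Fast polynomial factorization and modular composition in small characteristic. In \emph{STOC}, 2008.

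\bibitem[Uzn26]{Uzn26} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem[Yat37]{Yat37} F.~Yates. \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science, 1937.

\end{thebibliography}

\end{document}
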